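# Randomized Supervisory Control for Globally Uniting Output-Feedback Hybrid Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of extending a given local output-feedback hybrid controller to a globally stabilizing one is studied for supervisors that may draw random numbers. For locally Lipschitz, forward complete plants, we give a necessary and sufficient condition for an extension that renders a compact set globally asymptotically stable in probability. The local closed loop must be detectable at small outputs and, for every compactly supported distribution of the initial state, some deterministic output feedback must bring a fixed fraction of the mass near the target. The supervisor keeps no memory between attempts and is robust to small perturbations. It also unites any finite family of controllers with output-to-state stable closed loops, provided their basins cover the state space and their attractors lead from basin to basin to the target. Two examples show that randomization cannot be removed. In the first, every deterministic causal output feedback fails. The second satisfies the assumptions of the semi-global uniting theorem of Sanfelice and Prieur, yet no deterministic well-posed hybrid output feedback stabilizes it globally with a compact attractor.

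## I. Introduction

### Background and Motivation

A controller tuned for an operating point seldom works from every initial condition. The uniting problem asks for a globally stabilizing controller that agrees with the given one near that point. When the state is measured, the theory is largely complete. Hysteresis unites a local and a global law [24], [13]. Whole families of controllers can be composed when each delivers the state to the basin of another [4], [18]. Hybrid state feedback also removes topological obstructions [12], and under standard regularity conditions it robustly stabilizes every asymptotically controllable plant [14].

Much less is known for a plant

$$\mathcal P:\qquad \dot\xi=f_p(\xi,u),\qquad y=h_s(\xi),\qquad \xi\in\mathbb R^n,\ u\in U,\ s\in\{0,\dots,N\},\tag{1}$$

whose state is seen through one sensor $h_s$ at a time. Prieur and Teel [15] united two output-feedback controllers globally when the plant is input-output-to-state stable; see also [3]. Sanfelice and Prieur [16] required only output-to-state stability (OSS) of the two closed loops, and allowed hybrid controllers with different sensors and attractors. Their supervisor uses two norm observers and a timer. Its guarantee is semi-global, and one of the two controllers must be globally attractive.

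That work raises three questions.

1. Is the global result true under the same assumptions?
2. Can several output-feedback controllers, none of them global, be composed as they can under state feedback?
3. Which property of the plant decides whether a local controller has a global extension?

General results on output feedback do not settle these questions. Designs based on observability, such as [19], [1], are semi-global, and observability together with stabilizability does not imply global stabilizability [11]. The conditions in [20] concern deterministic regulators with abstract state spaces.

### Contributions

We show that the first two questions have negative answers for deterministic hybrid controllers with a compact attractor, and positive answers for randomized ones. In the randomized setting we also answer the third.

- *An exact criterion.* For a locally Lipschitz, forward complete plant, a local controller has a global extension if and only if two conditions hold (Theorem 3.7). One is detectability of the local closed loop at small outputs. The other is that, for each prior on the initial state, some deterministic sampled feedback succeeds on a fixed fraction of the mass. That feedback need only be Borel measurable. If the plant can be driven into a fixed compact set, the second condition reduces to open-loop controllability to the target, and no observability is needed (Corollary 3.8).

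- *Global uniting of many controllers.* Finitely many controllers with OSS closed loops can be united globally when their basins cover $\mathbb R^n$ and their attractors lead to the target (Theorem 3.10). For forward complete, analytic, accessible plants, the basins need only cover almost every point. In particular, the theorem of [16] has a global counterpart in probability (Corollary 3.11).

- *Necessity of randomization.* There is a quadratic planar plant, with two controllers as in Theorem 3.10, for which no deterministic causal output feedback gives convergence from all initial states (Proposition 4.1). There is also a plant satisfying the assumptions of [16] that no deterministic hybrid output feedback stabilizes globally with a compact attractor (Proposition 4.2).

Several ingredients come from elsewhere. Guessing the state and retrying is Erdmann's approach to sensing uncertainty in robotics [6]. Passing from priors to random choices is Yao's use of the minimax theorem [26], and restarts at an unknown scale are studied in [10]. We use a simple case of Teel's stochastic hybrid systems [23], [22], in which random jumps have been used for synchronization on the circle [8]. The difficulty here is that a failed attempt does not reset the plant. It may push the state farther away, by an amount the supervisor cannot observe. A distribution with infinite mean, adapted to the reachable sets of the attempts, resolves this.

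### Organization of the paper

Section II describes the framework. Section III states the problem, constructs the supervisor, and proves the positive results. The two examples introduced there are analyzed in Section IV.

We write $|x|_S$ for the distance from $x$ to a set $S$, and $\mathbf 1_S$ for the indicator of $S$. The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ have their usual meaning. A *prior* is a compactly supported Borel probability measure on $\mathbb R^n$. In (1), $U\subset\mathbb R^{m_p}$ is closed, and $f_p:\mathbb R^n\times\mathbb R^{m_p}\to\mathbb R^n$ and $h_s:\mathbb R^n\to\mathbb R^m$ are continuous. The plant is *regular* if $f_p$ is locally Lipschitz and solutions with constant inputs in $U$ exist for all $t\ge0$.

## II. Hybrid Systems Preliminaries

We use the hybrid systems of [7]. Solutions are parameterized by ordinary time $t$ and the number of jumps $j$. The *length* of a solution is the supremum of $t+j$ over its domain, and the solution is *complete* if its length is infinite.

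A *controller of order* $n_c$ has state $\zeta=(q,z)\in Z=Q\times\mathbb R^{n_c}$, where the countable set of modes $Q$ is identified with a subset of an integer lattice. In mode $q$ it reads one sensor, $y=h_{s(q)}(\xi)$, applies $u=\kappa(y,\zeta)\in U$, and evolves by

$$\dot q=0,\ \ \dot z\in F_c(y,\zeta)\quad (y,\zeta)\in C_c,\qquad\qquad \zeta^+\in G_c(y,\zeta,v)\quad (y,\zeta)\in D_c.$$

All controllers are assumed *well posed*, in the following sense:

- $C_c$ and $D_c$ are closed, and $C_c\cup D_c=\mathbb R^m\times Z$;
- $\kappa$ is continuous;
- $F_c$ and each $G_c(\cdot,\cdot,v)$ are outer semicontinuous and locally bounded, with nonempty values on $C_c$ and $D_c$ respectively, and $F_c$ has convex values.

The closed loop $(\mathcal P,\mathcal K)$, with state $\chi=(\xi,\zeta)$, then satisfies the hybrid basic conditions. Each maximal solution is complete or escapes in finite time.

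The $j$-th jump uses a *seed* $v=v_j$. The seeds are independent and identically distributed in a countable set. A controller is *deterministic* if $G_c$ does not depend on $v$.

A *random solution* assigns a solution, not necessarily maximal, to each seed sequence. The assignment must be causal: for each $J\ge0$, the part of the solution with $j\le J$ depends only on $v_1,\dots,v_J$. Since the seeds take countably many values, all events used below are measurable.

**Definition 2.1.** A compact set $\mathcal A$ is *globally asymptotically stable in probability* (GASp) if the following hold.

**(G1)** Whatever the seeds, no solution escapes in finite time. For each $\varepsilon>0$, there is a neighborhood of $\mathcal A$ from which all solutions, for all seeds, stay within $\varepsilon$ of $\mathcal A$.

**(G2)** For each compact set $\mathcal M$ and $\rho>0$ there is $B$, and for each $\varepsilon>0$ there is $T$, such that every random solution from $\mathcal M$ satisfies, with probability at least $1-\rho$,

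$$|\chi(t,j)|_{\mathcal A}\le B\ \text{ for all }(t,j),\qquad |\chi(t,j)|_{\mathcal A}\le\varepsilon\ \text{ whenever } t+j\ge T.\tag{2}$$

GASp implies almost sure convergence from every initial condition. For deterministic controllers it is the usual uniform global asymptotic stability.

Given a closed loop $\mathcal H$ and $\delta\ge0$, let $\mathcal H_\delta$ be the system obtained by replacing (1) with

$$\dot\xi=f_p(\xi,u+d_1)+d_2,\qquad y=h_s(\xi)+d_3,\qquad |d_i|\le\delta.\tag{3}$$

In a random solution to $\mathcal H_\delta$, the perturbations may react to the state and to all past seeds.

We use two facts about a deterministic system $\mathcal H$ satisfying the hybrid basic conditions [7, Chapters 6 and 7].

**(F1)** Suppose that no solution from a compact set $\mathcal M$ escapes in finite time. Let $\chi_k$ be solutions to $\mathcal H_{\delta_k}$, with $\delta_k\to0$ and $|\chi_k(0,0)|_{\mathcal M}\to0$. For each $T$, the $\chi_k$ with $k$ large are uniformly bounded on $\{t+j\le T\}$. A subsequence converges graphically to a solution to $\mathcal H$ from $\mathcal M$, which is complete if the lengths tend to infinity.

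**(F2)** Suppose that a compact set $\mathcal A$ is stable, all solutions are bounded, and the complete ones converge to $\mathcal A$. Then there is $\beta\in\mathcal{KL}$ such that all solutions satisfy $|\chi(t,j)|_{\mathcal A}\le\beta(|\chi(0,0)|_{\mathcal A},t+j)$. Given a compact set $\mathcal M$ and an offset $\varepsilon>0$, this bound with $\varepsilon$ added holds for all solutions to $\mathcal H_\delta$ from $\mathcal M$ when $\delta$ is small.

In [7] these facts are stated for inflations of the data of $\mathcal H$. By stopping solutions when they first leave a large ball, they extend to any approximation that, on each compact set, is eventually contained in every inflation. Outer semicontinuity and local boundedness show that (3) is such an approximation. So is the Euler scheme in Section III-D; cf. [17].

**Lemma 2.2.** *Let $\mathcal H$ be deterministic, and suppose every maximal solution from a compact set $\mathcal M$ has a compact domain. For small $\delta$, the solutions to $\mathcal H_\delta$ starting within $\delta$ of $\mathcal M$ have uniformly bounded lengths and ranges. If the solutions to $\mathcal H$ from $\mathcal M$ avoid a closed set, then so do these solutions for small $\delta$.*

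*Proof.* If the lengths were unbounded for every $\delta>0$, (F1) would give a complete solution from $\mathcal M$. With the lengths bounded, (F1) bounds the ranges. If the last claim failed, the graphical limit in (F1) would meet the closed set. ∎

## III. Uniting Output-Feedback Hybrid Controllers Using a Randomized Supervisor

### A. Problem statement, solution approach, and assumptions

Fix a deterministic controller $\mathcal K_0$ with state $\zeta_0$ and sensor $h_0$. Suppose that a compact set $\mathcal A_0\times\Phi_0$ is locally asymptotically stable for $(\mathcal P,\mathcal K_0)$, and that $h_0=0$ on $\mathcal A_0$. Fix $\zeta_0^*\in\Phi_0$. Since $\xi$ is not measured, proximity to the target is judged by

$$\omega=\max\{|y|,\ |\zeta_0|_{\Phi_0}\},$$

where $y$ is the reading of sensor $0$.

**Problem (⋆).** Find a controller with state $(\zeta_0,\eta)$ and a compact set $\Phi_s$ such that:

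1. $\mathcal A_s=\mathcal A_0\times\Phi_0\times\Phi_s$ is GASp.
2. The controller *retains* $\mathcal K_0$. That is, there are $c'>0$ and $\eta^*\in\Phi_s$ with the following property. If $\eta$ starts at $\eta^*$ then, for as long as $\omega\le c'$, the seeds are not used and the $(\xi,\zeta_0)$ components of the solutions are exactly the solutions to $(\mathcal P,\mathcal K_0)$.

The supervisor of [16] retains $\mathcal K_0$ in this sense. Our approach is to apply $\mathcal K_0$ while $\omega$ is small, and otherwise to try a randomly chosen maneuver of finite duration.

A *routine* $\mathcal R$ is a deterministic controller with a start state and a stop mode. In the stop mode, as an exception to the covering condition on $C_c\cup D_c$, it can neither flow nor jump. Every maximal solution to $(\mathcal P,\mathcal R)$, from any initial point, is required to have a compact domain, and so ends in the stop mode.

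A *run from* $\xi$ is a maximal solution from $\xi$ and the start state. Define

$$\operatorname{Cap}_r(\mathcal R)=\{\xi:\ \text{every run from $\xi$ ends at distance less than $r$ from }\mathcal A_0\}.$$

This set is open by Lemma 2.2. Routines can be concatenated, and the order of a concatenation is the largest order of its parts.

**Assumption 3.1.**

**(D)** There is $c>0$ such that every solution to $(\mathcal P,\mathcal K_0)$ along which $\omega\le c$ is bounded and, if complete, converges to $\mathcal A_0\times\Phi_0$.

**(C)** For each $r>0$ there are $p>0$ and $n_c$ such that, for every prior $\mu$, some routine $\mathcal R$ of order at most $n_c$ satisfies $\mu(\operatorname{Cap}_r(\mathcal R))\ge p$.

In (C), the routine may depend on $\mu$ and may fail on most of its mass. No distribution is assumed for the actual initial state.

**Example 3.2.** Identify $\mathbb R^2$ with $\mathbb C$ and consider the following damped variant of Artstein's circles [2]:

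$$\dot\xi=-\xi+(1+\mathrm iu)\xi^2,\qquad u\in[-1,1],\qquad y=\max\{\min\{2|\xi|,1\},\ |\xi|/2\}.\tag{4}$$

The sensor reports $|\xi|$ within a factor of two, and reads $1$ when $1/2\le|\xi|\le2$. Let $\mathcal K_0$ be $u=1$ and $\mathcal K_1$ be $u=-1$. Each stabilizes the origin locally, and neither does so globally. △

**Example 3.3.** Let $\xi=(x,w)\in\mathbb R\times\mathbb C$, $u\in[0,1]$, and

$$\dot x=(1-u)g(x)-u(x+2)+\vartheta(x)\Gamma(w),\qquad \dot w=\big((\mathrm i-1)\Omega(w)+\theta(x)\big)w,\tag{5}$$

where $g(x)=-x(x-1)(x-4)$ and

$$\Gamma(w)=120\,\frac{\max\{\operatorname{Im}w,0\}}{\max\{1,|w|\}},\qquad \Omega(w)=\frac1{1+\min\{\operatorname{Im}w,0\}^2}.$$

The function $\vartheta:\mathbb R\to[0,1]$ is Lipschitz, equals $1$ on $[-1/2,4]$, and vanishes outside $(-1,5)$. The function $\theta\ge0$ is Lipschitz, vanishes outside $[2,3]$, and has integral $1000$.

The sensors are $h_0=\max\{x,0\}^2$ and $h_1=x+2$. Let $\mathcal K_0$ be $u=0$, with $\mathcal A_0=\{(0,0)\}$, and let $\mathcal K_1$ be $u=1$, with $\mathcal A_1=\{(-2,0)\}$. The hidden oscillator $w$ pushes $x$ once per revolution, and its revolutions slow down as $|w|$ grows. △

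### B. Proposed Control Strategy

The supervisor $\mathcal K_s$ is specified by the constant $c$ in (D), a countable family of routines $\mathcal R_v$, and a law for the seed $v$. By adding constant coordinates, we take all routines to have the same order $n_c$.

The supervisor's state is $\eta=(q,z)$, with $z\in\mathbb R^{n_c}$. The mode $q$ is $\mathsf{rest}$, $\mathsf{draw}$, or a mode of one of the routines, whose mode sets are taken to be disjoint.

*1) Supervision of $\mathcal K_0$ ($q=\mathsf{rest}$).* When $\omega\le c$, the flows and jumps of $\mathcal K_0$ are enabled, together with $\dot z=-z$ and $z^+=0$. When $\omega\ge c$, the jump $\eta^+=(\mathsf{draw},0)$, $\zeta_0^+=\zeta_0$ is enabled.

*2) Selection of a routine ($q=\mathsf{draw}$).* Only a jump is possible. It sets $\zeta_0^+=\zeta_0^*$ and sets $\eta^+$ to the start state of $\mathcal R_v$.

*3) Execution of the routine.* The routine controls the plant while $\zeta_0$ stays constant. From its stop mode the supervisor jumps to $\eta^+=(\mathsf{rest},0)$, $\zeta_0^+=\zeta_0^*$.

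These rules define a well-posed controller. We denote the closed loop by $\mathcal H_{cl}$ and put $\Phi_s=\{(\mathsf{rest},0)\}$.

A *trial* is the part of a solution from one visit to $\mathsf{draw}$ up to the next, or to the end of the solution if there is no next visit. The trial *fails* if there is a next visit. The controller carries no information from one trial to another. The separate mode $\mathsf{draw}$ ensures that a solution commits to a trial before the seed of that trial is revealed.

### C. Nominal Properties of the Closed-loop System

**Theorem 3.4 (global asymptotic stability in probability).** *Under Assumption 3.1, the routines $\mathcal R_v$ and the law of $v$ can be chosen so that $\mathcal K_s$ solves Problem (⋆). Every random solution makes finitely many trials almost surely.*

The first lemma turns one routine for each prior into one lottery for all initial states.

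**Lemma 3.5.** *Fix $r$, and let $p,n_c$ be as in (C). For every nonempty compact $X\subset\mathbb R^n$ there are finitely many routines $\mathcal R_i$ of order at most $n_c$, compact sets $E_i\subset\operatorname{Cap}_r(\mathcal R_i)$, and weights $\lambda_i>0$ with sum $1$, such that $\sum_i\lambda_i\mathbf 1_{E_i}\ge p/2$ on $X$.*

*Proof.* Consider the continuous functions $X\to[0,1]$ whose support lies in $\operatorname{Cap}_r(\mathcal R)$ for some routine of order at most $n_c$. Let $\mathcal G$ be their convex hull. It suffices to show that $\mathcal G$ meets the open convex set

$$\mathcal O=\{\varphi\in C(X):\min\varphi>p/2\},$$

since the supports can then serve as the sets $E_i$.

Suppose it does not. The Hahn–Banach and Riesz theorems give a nonzero signed measure $\mu$ on $X$ with $\int\varphi\,d\mu\le\int\varphi'\,d\mu$ for all $\varphi\in\mathcal G$, $\varphi'\in\mathcal O$. The set $\mathcal O$ is invariant under adding nonnegative functions, so $\mu$ is positive, and we normalize it to be a prior. Then $\int\varphi\,d\mu\le p/2$ on $\mathcal G$.

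Each capture set is open, so its indicator on $X$ is an increasing limit of members of $\mathcal G$. Hence every capture set has measure at most $p/2$, contradicting (C). ∎

The second lemma will bound the probability of repeated failure. Let $L$ be a positive integer random variable with

$$\mathbb P(L\ge k)=1/k,\qquad k=1,2,\dots$$

For integers $\ell\ge1$, define $\phi_0(\ell)=1$ and

$$\phi_{m+1}(\ell)=\mathbb E\Big[\big(1-\tfrac p2\mathbf 1_{\{L\ge\ell\}}\big)\,\phi_m\big(\max\{\ell,L\}+1\big)\Big].\tag{6}$$

**Lemma 3.6.** *For every $\ell$, $\phi_m(\ell)\to0$ as $m\to\infty$.*

*Proof.* The recursion is monotone and $\phi_1\le\phi_0$. Thus $\phi_m$ decreases to a fixed point $\phi$ of (6). With $\phi^*=\sup_\ell\phi(\ell)$,

$$\phi(\ell)\le\Big(1-\frac1\ell\Big)\phi(\ell+1)+\frac1\ell\Big(1-\frac p2\Big)\phi^*.$$

The function $\psi=\phi-(1-p/2)\phi^*$ therefore satisfies $\psi\le1$ and $\psi(\ell)\le(1-1/\ell)\psi(\ell+1)$. Iterating $J$ times gives $\psi(\ell)\le(\ell-1)/(\ell+J-1)$, so $\psi\le0$. Hence $\phi^*\le(1-p/2)\phi^*$, and $\phi^*=0$. ∎

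*Proof of Theorem 3.4.* We carry the perturbation size $\delta$ through the argument, for use in Section III-F. The theorem is the case $\delta=0$.

*Step 1: the rest mode.* Consider the dynamics in mode $\mathsf{rest}$ with the jump to $\mathsf{draw}$ removed. Along its solutions $\omega\le c$, except possibly at a final point. By (D) and local asymptotic stability, (F2) applies to $\mathcal A_s$ and gives a function $\beta$. Since $z$ is decoupled and $|z(t,j)|\le e^{-(t+j)}|z(0,0)|$, we can choose $\beta$ independently of $n_c$.

Choose $r_0>0$ such that $|\chi|_{\mathcal A_s}\le2r_0$ implies $\omega\le c/2$ in the absence of noise. Choose $r\in(0,1)$ with $\beta(r,0)\le r_0$, and take $p,n_c$ from (C) for this $r$. By (F2) with offset $r_0$, there is $\delta_0\in(0,c/2)$ such that, for $\delta\le\delta_0$,

$$\text{a solution in mode }\mathsf{rest}\text{ with }|\chi|_{\mathcal A_s}\le r\text{ never leaves that mode.}\tag{7}$$

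*Step 2: the levels.* We define radii $R_k$ recursively, starting from $R_1=1$, and write $X_k=\{\xi:|\xi|_{\mathcal A_0}\le R_k\}$. Given $R_k$, apply Lemma 3.5 to $X_k$. This gives finitely many routines $\mathcal R_{k,i}$, said to have *level* $k$, with sets $E_{k,i}$ and weights $\lambda_{k,i}$.

Next choose $R_{k+1}\ge R_k+1$ and $\delta_k\in(0,\delta_{k-1}]$ so that the following hold whenever $\delta\le\delta_k$ and a trial uses a routine $\mathcal R_{l,i}$ with $l\le k$:

**(T1)** If the trial starts with $\xi\in X_k$, then $\xi\in X_{k+1}$ throughout the trial.

**(T2)** If the trial starts with $\xi\in E_{l,i}$, then it does not fail.

Only finitely many routines are involved. For (T1), Lemma 2.2 bounds their runs from $X_k$, and (F2) bounds the stay in $\mathsf{rest}$ that follows. For (T2), Lemma 2.2 shows that the perturbed runs from $E_{l,i}$ can reach the stop mode only with $|\xi|_{\mathcal A_0}<r$, and then (7) applies.

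Let the seed take the value $v=(k,i)$ with probability $\lambda_{k,i}/(k(k+1))$. Its level has the law of $L$. This completes the definition of $\mathcal K_s$.

*Step 3: the number of trials.* Fix integers $\bar k,M\ge1$, a size $\delta\le\delta_{\bar k+M}$, and a random solution. We claim the following for $0\le m\le M$ and $\ell\le\bar k+M-m$. Condition on any finite seed history after which the solution is in mode $\mathsf{draw}$ with $\xi\in X_\ell$. Then the probability that the next $m$ trials all have level at most $\bar k$ and all fail is at most $\phi_m(\ell)$.

The case $m=0$ is trivial. Assume the claim for some $m<M$, and let $\ell\le\bar k+M-m-1$. The next seed is independent of the history. Suppose its level is $k\le\bar k$.

If $k\ge\ell$, then $\xi\in X_k$. By Lemma 3.5 and (T2), the trial then fails with conditional probability at most $1-p/2$. Whatever $k$ is, (T1) shows that a failed trial ends with $\xi\in X_{\ell'}$, where

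$$\ell'=\max\{\ell,k\}+1\le\bar k+M-m.$$

Apply the induction hypothesis to each history that ends at the next visit to $\mathsf{draw}$. These histories are mutually exclusive, and summing over them and over $k$ gives the bound (6). This proves the claim.

Now fix a compact set $\mathcal M$ and $\rho>0$. The set $\mathcal M$ meets finitely many modes. Before its first trial, a solution performs at most part of one routine and one stay in $\mathsf{rest}$. By Lemma 2.2 and (F2), these initial parts lie in one compact set for all small $\delta$. In particular, the first trial starts in some fixed $X_\ell$.

By Lemma 3.6, choose $M$ with $\phi_M(\ell)\le\rho/2$. Then choose $\bar k\ge\max\{\ell,2M/\rho\}$. The probability that one of the first $M$ trials has level above $\bar k$ is at most $M/(\bar k+1)\le\rho/2$. Together with the claim, this shows that for small $\delta$, with probability at least $1-\rho$,

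$$\text{there are at most $M$ trials, and none has level above }\bar k.\tag{8}$$

*Step 4: conclusion.* On the event (8), a solution consists of at most $M+1$ executions of routines, at most $M+1$ stays in $\mathsf{rest}$, and the jumps between them. The routines belong to a fixed finite set and start in fixed compact sets. Lemma 2.2 and (F2) give a bound on the lengths of these executions, and a bound $B$ on $|\chi|_{\mathcal A_s}$. Both hold for all small $\delta$.

Given $\varepsilon>0$, put $\varepsilon'=\min\{\varepsilon/2,r_0\}$ and choose $T_0$ with $\beta(B,T_0)\le\varepsilon'$. Take $\delta$ small enough that (F2) holds with offset $\varepsilon'$ from $\{|\chi|_{\mathcal A_s}\le B\}$. Once a stay in $\mathsf{rest}$ has lasted $T_0$ units of hybrid time, it satisfies $|\chi|_{\mathcal A_s}\le2\varepsilon'$ from then on, so the solution cannot leave $\mathsf{rest}$. Hence (2) holds on the event (8), with $T$ depending only on $\mathcal M,\rho,\varepsilon$. This proves (G2).

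Finite escape is excluded in mode $\mathsf{rest}$ by (D), and in the other modes by the definition of a routine. Stability follows from (7) and (F2), which proves (G1). Finally, $\mathcal K_s$ retains $\mathcal K_0$ with $c'=c/2$. Since $\rho$ is arbitrary, (8) shows that the number of trials is almost surely finite. ∎

### D. A Necessary and Sufficient Condition

For regular plants, the solvability of Problem (⋆) can be expressed without reference to routines.

An *action* $a=(u,\Delta,s)\in U\times[0,\infty)\times\{0,\dots,N\}$ holds the input $u$ for time $\Delta$ and then reads sensor $s$. A *strategy* $\sigma$ is a finite list of Borel maps that choose actions from the past readings:

$$a_k=\sigma_k(y_1,\dots,y_{k-1}),\qquad k=1,\dots,M.$$

Let $\Psi_\sigma(\xi)$ be the final state reached from $\xi$, and define

$$p^*(r)=\inf_{\text{priors }\mu}\ \sup_{\text{strategies }\sigma}\ \mu\{\xi:\ |\Psi_\sigma(\xi)|_{\mathcal A_0}<r\}.$$

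This number depends only on the plant, its sensors, and the target.

**Theorem 3.7 (exact criterion).** *For a regular plant, the following are equivalent.*

*(a) Some controller, deterministic or randomized, solves Problem (⋆).*

*(b) (D) holds and $p^*(r)>0$ for all $r>0$.*

*(c) (D) holds and $p^*(r)=1$ for all $r>0$.*

*(d) Assumption 3.1 holds with $n_c=1$.*

*In that case Problem (⋆) is solved by a supervisor $\mathcal K_s$ with countably many modes whose only continuous state is a timer.*

*Proof.* Clearly (c) implies (b), and (d) implies (a) by Theorem 3.4.

*(b) implies (d).* Fix $r$, a number $p\in(0,p^*(r))$, a prior $\mu$, and a strategy $\sigma$ that succeeds with probability greater than $p$. Let $a_k(\xi)$ denote its actions. We replace $\sigma$ by a finite decision tree, working backward from the last action.

A *grid* is a finite union of hyperplanes orthogonal to coordinate axes. A *step function* is a function that is constant on each open cell of a grid. By regularity, the readings and the final state depend continuously on the initial state and the actions. Hence the set $O_M$ of tuples $(\xi,a_1,\dots,a_M)$ whose final state is at distance less than $r$ from $\mathcal A_0$ is open. For $k=M$ we have

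$$\mu\{\xi:\ (\xi,a_1(\xi),\dots,a_k(\xi))\in O_k\}>p.\tag{9}$$

Suppose that $O_k$ is open and (9) holds. Let $\nu$ be the law of $(y_1,\dots,y_{k-1})$ under $\mu$ and $\sigma$. The Borel map $\sigma_k$ is a $\nu$-almost everywhere limit of step functions whose grids are $\nu$-null. Since $O_k$ is open, Fatou's lemma shows that (9) remains true when $\sigma_k$ is replaced by one of these functions, say $\tilde\sigma_k$.

Let $O_{k-1}$ consist of the tuples $(\xi,a_1,\dots,a_{k-1})$ whose readings lie off the grid of $\tilde\sigma_k$ and whose extension by $\tilde\sigma_k$ lies in $O_k$. This set is open and satisfies (9) with $k-1$ in place of $k$. We arrive at a set $O_0\subset\mathbb R^n$ with $\mu(O_0)>p$. From $O_0$, the strategy $\tilde\sigma$ succeeds and never meets a grid.

Choose one grid on $\mathbb R^m$ whose products refine the grids of all the $\tilde\sigma_k$. Build a routine whose modes are a stop mode and the lists of fewer than $M$ cells of this grid. Through $\tilde\sigma$, each list determines an action $(u,\Delta,s)$. In that mode, the routine applies $u$, reads sensor $s$, and flows with $\dot\tau=1$ while $\tau\le\Delta$. When $\tau\ge\Delta$, it resets $\tau$ to $0$ and appends any cell whose closure contains the reading. It starts with the empty list and $\tau=0$, and stops after the $M$-th action.

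Forward completeness makes this a routine. Its order is one, and its capture set contains $O_0$.

*(a) implies (c).* Let a controller solve Problem (⋆). A solution to $(\mathcal P,\mathcal K_0)$ along which $\omega\le c'$ is a component of a closed-loop solution that does not depend on the seeds. By (G2) with $\rho=1/2$, it is bounded and, if complete, converges. Thus (D) holds.

Fix $r,\rho>0$, a prior $\mu$, and an initial controller state $\zeta^\circ$. Take $T>0$ from (G2) for $\mathcal M=\operatorname{supp}\mu\times\{\zeta^\circ\}$ and $\varepsilon=r/2$. Choose Borel selections $f_c\in F_c$ and $g_c\in G_c$. These exist because the maps are outer semicontinuous with nonempty compact values.

For $\Delta\in(0,1]$ and a fixed seed sequence $\mathbf v$, define a strategy $\sigma(\Delta,\mathbf v)$ that simulates the controller. It starts with $\zeta=\zeta^\circ$ and $t=j=0$. At each step it reads the sensor of the current mode and proceeds as follows.

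- If $(y,\zeta)\in D_c$, it replaces $\zeta$ by $g_c(y,\zeta,v_{j+1})$ and increases $j$ by one, using an action of duration zero.
- Otherwise $(y,\zeta)\in C_c$. It holds $u=\kappa(y,\zeta)$ for time $\Delta$, adds $\Delta f_c(y,\zeta)$ to $z$, and increases $t$ by $\Delta$.

The simulation ends as soon as $t+j\ge T$. This takes a bounded number of steps, and we pad the strategy with actions of duration zero.

Fix $\xi\in\operatorname{supp}\mu$. Interpolating $z$ linearly gives hybrid arcs $\chi^\Delta_{\mathbf v}$ with lengths in $[T,T+1]$. They depend causally on the seeds, and only on the first $\lceil T\rceil$ of them.

For fixed $\mathbf v$, the closed loop with $j$ appended to its state is deterministic, satisfies the hybrid basic conditions, and has no finite escape times. On compact sets, $\chi^\Delta_{\mathbf v}$ solves any prescribed inflation of this system when $\Delta$ is small. Indeed, its jumps are exact. During a flow step it stays close to a point of the flow set, with velocity close to a value of the flow map at that point.

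Take any sequence $\Delta_k\to0$. By (F1) and a diagonal argument over the countably many relevant seed histories, there is a subsequence along which $\chi^{\Delta_k}_{\mathbf v}$ converges graphically to a solution $\chi_{\mathbf v}$ for every $\mathbf v$. Graphical convergence holds separately for each $j$, so the limit is causal. It is therefore a random solution from $\mathcal M$.

The final points of the approximating graphs are bounded. Each of their accumulation points lies on the graph of $\chi_{\mathbf v}$ and has $t+j\ge T$. Consequently, whenever $\chi_{\mathbf v}$ satisfies (2), the strategy $\sigma(\Delta_k,\mathbf v)$ succeeds from $\xi$ for all large $k$ in the subsequence. The sequence $\Delta_k$ was arbitrary, so Fatou's lemma gives

$$\liminf_{\Delta\to0}\ \mathbb P\big(|\Psi_{\sigma(\Delta,\mathbf v)}(\xi)|_{\mathcal A_0}<r\big)\ge1-\rho .$$

Integrate with respect to $\mu$, and use Fatou's lemma and Fubini's theorem. For some $\Delta$ and some fixed $\mathbf v$, the strategy $\sigma(\Delta,\mathbf v)$ succeeds on a set of $\mu$-measure at least $1-2\rho$. Hence $p^*(r)=1$. ∎

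For an important class of plants, the priors disappear from the criterion.

**Corollary 3.8.** *Let the plant be regular. Suppose there is a compact set $X_*$ such that every compact set is mapped into $X_*$ by some strategy. Then Problem (⋆) is solvable if and only if (D) holds and every state can be steered arbitrarily close to $\mathcal A_0$ by piecewise constant open-loop inputs.*

*Proof.* Necessity follows from Theorem 3.7 applied to point masses. For sufficiency, fix $r$. Each point of $X_*$ has an input that steers a neighborhood of it to distance less than $r$ from $\mathcal A_0$. Finitely many of these neighborhoods, say $J$, cover $X_*$. Given a prior, first map its support into $X_*$. One of the $J$ inputs then succeeds on at least $1/J$ of the mass. Thus $p^*(r)\ge1/J$. ∎

The hypothesis on $X_*$ holds, for instance, if some constant input makes the plant uniformly ultimately bounded. The only requirement on the sensors is then (D).

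### E. A Design Procedure for Families of Controllers

We now construct the routines from given deterministic controllers $\mathcal K_0,\dots,\mathcal K_N$. Controller $\mathcal K_i$ has state $\zeta_i$ and uses sensor $h_i$.

**Assumption 3.9.** There are compact sets $\mathcal A_i$ and $\Phi_i$, points $\zeta_i^*\in\Phi_i$, and Borel sets $\mathcal B_i\subset\mathbb R^n$, with $h_i=0$ on $\mathcal A_i$, such that:

1. Each $(\mathcal P,\mathcal K_i)$ has an exponential-decay OSS-Lyapunov function [21], [5]. This is a $C^1$ function $V_i(\xi,\zeta_i)$ bounded above and below by $\mathcal K_\infty$ functions of the distance to $\mathcal A_i\times\Phi_i$. For some $\varepsilon_i\in(0,1]$ and $\gamma_i\in\mathcal K$, it satisfies
$$\dot V_i\le-\varepsilon_iV_i+\gamma_i(|y|)\ \text{ along flows},\qquad V_i^+\le(1-\varepsilon_i)V_i+\gamma_i(|y|)\ \text{ at jumps}.$$
2. Every maximal solution to $(\mathcal P,\mathcal K_i)$ from $\mathcal B_i\times\{\zeta_i^*\}$ is complete and converges to $\mathcal A_i\times\Phi_i$.
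3. For each $i\ge1$ there is $i'<i$ with $\mathcal A_i\subset\operatorname{int}\mathcal B_{i'}$.
4. One of the following holds.
   - (a) The sets $\mathcal B_i$ cover $\mathbb R^n$.
   - (b) They cover Lebesgue-almost every point, the plant is regular, and the fields $f_p(\cdot,u)$, $u\in U$, are real analytic and generate a Lie algebra of rank $n$ at every point.

The sensors need not be analytic in case (b). The sets $\mathcal A_i\times\Phi_i$ with $i\ge1$ need not be stable.

**Theorem 3.10 (uniting a family).** *Assumption 3.9 implies Assumption 3.1 with $p=1/(N+2)$. Hence $\mathcal K_s$ solves Problem (⋆). In case (a), the plant is driven only by the given controllers.*

*Proof.* As in [16], attach a norm observer to $\mathcal K_i$, together with a timer:

$$\dot{\hat V}=-\varepsilon_i\hat V+\gamma_i(|y|),\quad\dot\tau=1,\qquad\qquad \hat V^+=(1-\varepsilon_i)\hat V+\gamma_i(|y|),\quad\tau^+=\tau+1.$$

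By item 1, along solutions,

$$V_i(t,j)\le\hat V(t,j)+e^{-\varepsilon_i(t+j)}\max\{V_i(0,0)-\hat V(0,0),\,0\}.\tag{10}$$

Take $i=0$ and $\hat V(0,0)=0$. If $|y|\le c$ along a solution, then $\hat V\le\gamma_0(c)/\varepsilon_0$. By (10) the solution is bounded. For small $c$, a complete such solution enters the basin of attraction of $\mathcal A_0\times\Phi_0$. This proves (D). We prove (C) in three steps.

*Step 1: one stage.* Given a compact set $X\subset\mathcal B_i$ and $\varepsilon>0$, we build a routine whose runs from $X$ end with $|\xi|_{\mathcal A_i}<\varepsilon$. Its start state is $(\zeta_i,\hat V,\tau)=(\zeta_i^*,0,0)$. Choose $b>0$ so that $V_i\le2b$ implies $|\xi|_{\mathcal A_i}<\varepsilon$. Then choose $T$ with $e^{-\varepsilon_iT}\max_{\xi\in X}V_i(\xi,\zeta_i^*)\le b$.

Let $\mathcal K_i$ operate when $\tau\le T$ or $\hat V\ge b$. Enable a jump to the stop mode when $\tau\ge T$ and $\hat V\le b$. By item 2, maximal solutions to $(\mathcal P,\mathcal K_i)$ from $X\times\{\zeta_i^*\}$ are complete with $y\to0$, and hence $\hat V\to0$. So every run from $X$ stops. By (10), it stops with $|\xi|_{\mathcal A_i}<\varepsilon$.

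By Lemma 2.2, there is $R$ with $\max\{\tau,\hat V\}<R$ along all these runs. Restrict the operation of $\mathcal K_i$ further to $\max\{\tau,\hat V\}\le R$, and also enable stopping when $\max\{\tau,\hat V\}\ge R$. The runs from $X$ are unchanged. From an arbitrary initial point, the timer bounds the length and (10) excludes finite escape. The result is a routine whose order exceeds that of $\mathcal K_i$ by two.

*Step 2: a chain of stages.* Suppose the prior $\mu$ gives full measure to $\bigcup_i\mathcal B_i$, as it does in case (a). Some $\mathcal B_i$ has measure at least $1/(N+1)$, so it contains a compact set $X$ with $\mu(X)\ge1/(N+2)$.

If $i\ge1$, use Step 1 to take $X$ into a compact neighborhood of $\mathcal A_i$ contained in $\mathcal B_{i'}$. Repeat until the index is $0$, and use $\varepsilon=r$ in that last stage. The concatenation captures $X$, and its order is bounded independently of $\mu$.

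*Step 3: case (b).* By Krener's theorem [9], for each $\xi$ there is a finite list of constant inputs such that the final state, as a function of their durations, has rank $n$ at some choice of durations. The same list works for nearby $\xi$. Cover $\operatorname{supp}\mu$ by finitely many such neighborhoods and concatenate their lists. Let $\Psi_{\mathbf t}(\xi)$ be the final state for durations $\mathbf t\in(0,\infty)^J$.

For each $\xi\in\operatorname{supp}\mu$, the analytic map $\mathbf t\mapsto\Psi_{\mathbf t}(\xi)$ has rank $n$ somewhere, as one sees by taking the unneeded durations small. It therefore has rank $n$ almost everywhere, and the preimage of a null set is null. By Fubini's theorem, there is $\mathbf t$ such that $\Psi_{\mathbf t}(\xi)\in\bigcup_i\mathcal B_i$ for $\mu$-almost every $\xi$. Apply this open-loop input first, and then apply Step 2 to the image of $\mu$. ∎

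The standing assumption of [16] has $N=1$ and includes items 1 and 2 with $\mathcal B_1=\mathbb R^n$. It also provides constants $0<\varepsilon_{0,a}<\varepsilon_{0,b}$ with two properties. First, $\{V_0\le\varepsilon_{0,b}\}$ lies in the basin of attraction of $(\mathcal P,\mathcal K_0)$. Second, for a neighborhood $W$ of $\mathcal A_1$ given by a sublevel set of $V_1$,

$$\gamma_0(|y|)<\varepsilon_0\varepsilon_{0,a}\quad\text{along all solutions to }(\mathcal P,\mathcal K_0)\text{ from }W\times\Phi_0.\tag{11}$$

**Corollary 3.11.** *If two controllers are well posed in the sense of Section II and satisfy the standing assumption of [16], then a randomized supervisor that switches between them solves Problem (⋆).*

*Proof.* By (10) and (11), maximal solutions from $W\times\Phi_0$ are bounded and complete, and satisfy $\limsup V_0\le\varepsilon_{0,a}<\varepsilon_{0,b}$. They therefore converge. Assumption 3.9 holds with $\mathcal B_0=W$. ∎

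### F. Robustness of the Closed-loop System

**Theorem 3.12 (stability under perturbations).** *Let Assumption 3.1 hold, and let $\mathcal K_s$ be the supervisor of Theorem 3.4. For each compact set $\mathcal M$ and $\rho>0$ there are $B$ and $M$, and for each $\varepsilon>0$ there are $T$ and $\delta>0$, with the following property. Under the perturbations (3), every random solution from $\mathcal M$ satisfies (2) with $\mathcal A=\mathcal A_s$, and makes at most $M$ trials, with probability at least $1-\rho$.*

*Proof.* Steps 3 and 4 in the proof of Theorem 3.4 were carried out for the perturbed system. They impose finitely many positive upper bounds on $\delta$, and they choose $B$ and $M$ before $\varepsilon$. ∎

The supervisor does not depend on $\mathcal M$, $\rho$, or $\varepsilon$. The perturbations may be chosen by an adversary who knows the supervisor, the state, and all past seeds.

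## IV. Examples

The two examples show different obstructions to deterministic control. The first is topological, and no amount of memory removes it. The second arises because a controller with a compact attractor eventually forgets its past.

### A. Stabilization with a coarse range sensor

**Proposition 4.1.** *The plant and controllers of Example 3.2 satisfy Assumption 3.9, so Problem (⋆) is solvable. However, every deterministic causal output feedback for (4) that generates measurable inputs has a closed-loop solution with $|\xi|\ge1/\sqrt2$ throughout. This includes discontinuous, time-varying, and infinite-dimensional laws.*

*Proof.* For $\xi\ne0$, the variable $x=1/\xi$ satisfies

$$\dot x=x-(1+\mathrm iu).$$

For $u=\pm1$, write $b=1\pm\mathrm i$, so that $x(t)=b+e^t(x(0)-b)$. This tends to infinity without meeting $0$ unless $x(0)\in(0,1]\,b$. The basin of the origin is therefore the complement of the ray $\{s/b:s\ge1\}$. The two rays are disjoint, so the two basins cover the plane.

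Since $|\xi|\le2y$, the function $V=|\xi|^2$ satisfies $\dot V\le-V+23y^3$ for every admissible input. Thus Assumption 3.9 holds with $\mathcal A_0=\mathcal A_1=\{0\}$. The plant is even input-output-to-state stable.

Now take a deterministic causal law with a fixed initialization. Let $\bar u$ be an input it generates when it reads $y\equiv1$. If $\bar u$ is defined only on a bounded interval, extend it by zero. Put

$$\bar x(t)=\int_t^\infty e^{t-s}\big(1+\mathrm i\bar u(s)\big)\,ds.$$

Then $\dot{\bar x}=\bar x-(1+\mathrm i\bar u)$ and $1\le|\bar x|\le\sqrt2$. Hence $\xi=1/\bar x$ solves (4) with input $\bar u$, has $1/\sqrt2\le|\xi|\le1$, and produces $y\equiv1$. It is therefore a closed-loop solution. ∎

The trapped solution is an explicit instance of Ważewski's principle [25], and small disturbances spread the failure to an open set. For a constant $x_0\in\mathbb C$ with $|x_0|\le1/2$, the curve $\xi=1/(\bar x+x_0)$ also produces $y\equiv1$. It solves the perturbed plant with $d_2=x_0\xi^2$, and $|d_2|\le4|x_0|$.

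A bounded supply of randomness does not suffice either. A law that uses at most $k$ fair coin flips is a mixture of $2^k$ deterministic laws. It therefore fails from some initial state with probability at least $2^{-k}$.

### B. Stabilization with a hidden oscillator

**Proposition 4.2.** *The plant of Example 3.3 is regular, and its two controllers satisfy the standing assumption of [16], so Problem (⋆) is solvable. However, no deterministic controller whose measurements depend only on $x$ renders a compact subset of $\{(0,0)\}\times Z$ globally asymptotically stable. This holds for any order and any countable set of modes, whether or not the controller retains $\mathcal K_0$.*

*Proof.* The right-hand side of (5) is locally Lipschitz. For every input, $x$ stays bounded and $|\dot w|$ is at most a constant times $|w|$. Thus the plant is regular. For $w\neq0$,

$$\frac{d}{dt}\arg w=\Omega(w),\qquad \frac{d}{dt}\log|w|=-\Omega(w)+\theta(x).\tag{12}$$

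*The loop with $u=1$.* Eventually $x\le5$ for all later times. If $w\ne0$, it crosses the upper half-plane in time $\pi$ and needs at least time $\pi$ to cross the lower one. So there is a later interval of length $\pi$ on which $\Gamma=0$, and this is also true if $w=0$.

At the end of that interval $x+2\le7e^{-\pi}<1$. From then on $\vartheta(x)=\theta(x)=0$, and $(x,w)\to(-2,0)$. This equilibrium is also locally stable. It is therefore globally asymptotically stable, and the loop is OSS.

*The loop with $u=0$.* Near the origin, $w$ decays exponentially and $\dot x=-4x+O(x^2+|w|)$. Thus the origin is locally asymptotically stable.

On $[2,3]$ we have $3\le g\le8$, so $x$ spends at most $1/3$ unit of time in that interval. With $K=e^{(\max\theta)/3}$, (12) gives

$$|w(t)|\le K|w(0)|\exp\Big(-\frac{t}{1+K^2|w(0)|^2}\Big).$$

The negative part of $x$ decays at least as fast as $e^{-4t}$, and the positive part equals $\sqrt{h_0}$. Hence this loop is OSS as well. Both loops have exponential-decay OSS-Lyapunov functions by [21], [5].

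Finally, let $s\in(0,1)$, $x(0)<0$, and $120|w(0)|<|g(s)|$. Then $|w|$ does not increase and $x$ remains below $s$. So the output is arbitrarily small along solutions from a small enough neighborhood of $\mathcal A_1$. This gives (11), and Corollary 3.11 applies.

*Deterministic controllers.* Suppose one renders a compact set $\mathcal A\subset\{(0,0)\}\times Z$ globally asymptotically stable. Take $\beta$ from (F2) and put

$$\Lambda=\{(x,\zeta):|(x,0,\zeta)|_{\mathcal A}\le1/4\},\qquad B=\beta(e^{2\pi}+1,0).$$

Choose $T$ with $\beta(B,T)\le1/4$. Consider a maximal solution that starts with $(x,\zeta)\in\Lambda$ and $w=\varrho$, where $\varrho$ is real and

$$\varrho\ge e^{2\pi},\qquad \tfrac\pi2e^{-4\pi}\varrho^2>T.$$

By (12), $|w|\ge e^{-2\pi}\varrho\ge1$ during the first revolution of $w$.

During the first half of the revolution, $\Omega=1$ and $\Gamma=120\sin t$. Replacing $w$ by $e^{2\pi}w/\varrho$ therefore gives another closed-loop solution with the same $(x,\zeta)$. It follows that $|(x,0,\zeta)|_{\mathcal A}\le B$ during this half, however large $\varrho$ is.

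During the second half, $\Gamma=0$, so $(x,0,\zeta)$ is itself a closed-loop solution. If this half is completed, it lasts

$$\int_\pi^{2\pi}\big(1+|w|^2\sin^2\alpha\big)\,d\alpha\ \ge\ \tfrac\pi2e^{-4\pi}\varrho^2\ >\ T,$$

where $\alpha=\arg w$. Hence $(x,\zeta)\in\Lambda$ at the end of the revolution.

It remains to estimate the growth of $w$. For $t\le1$, and while $x\in[-1/2,4]$, every input gives $\dot x\ge-6+120\sin t$. Thus

$$x(t)\ge-\tfrac14-6t+120(1-\cos t)\ge-\tfrac14-6t+40t^2>-\tfrac12 .$$

The lower bound exceeds $4$ at $t=1$, so $x$ crosses $[2,3]$ in every completed revolution. On that interval $\dot x\le128$, and therefore

$$\int\theta(x)\,dt\ \ge\ \frac1{128}\int_2^3\theta(x)\,dx=\frac{1000}{128}>2\pi+1.$$

By (12), the revolution ends with $w$ real and $w\ge e\varrho$.

The argument now repeats with the larger value of $\varrho$. Each revolution takes at least $2\pi$ units of time, so $|w|\ge1$ on the whole domain of the solution. This contradicts global asymptotic stability. ∎

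Thus the semi-global conclusion of [16] cannot be improved to global asymptotic stability of a compact set by any deterministic well-posed design. Unlike Proposition 4.1, this proposition does not exclude controllers with a clock or counter that never returns to a fixed compact set.

## V. Conclusion

For locally Lipschitz, forward complete plants, a local output-feedback hybrid controller has a globally stabilizing randomized extension exactly when it is detectable at small outputs and a fixed fraction of every prior can be steered near the target. A supervisor that restarts independently, with a heavy-tailed choice of scale, provides the extension and tolerates small perturbations. The same supervisor unites finite families of OSS controllers under Assumption 3.9. The examples show that these results fail for deterministic controllers.

The results are qualitative. The levels are chosen from reachable sets of the model, and no bound on the expected convergence time is given. For plants with finite escape times, Assumption 3.1 is shown to be sufficient, and the necessity of (C) remains open.
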